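# A short proof of the equivalence between enhanced and classical KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Schuverdt and Secchin proved that, for a smooth program with finitely many equality and inequality constraints, the KKT points and the enhanced KKT points are the same. We give a short proof of this theorem, assuming only differentiability at the point. On its support, the multiplier of least norm is orthogonal to every linear dependence among the constraint gradients. It is therefore the vector of derivatives of those constraints in some direction, and the ray in that direction satisfies all the enhanced conditions. No Carathéodory reduction, theorem of the alternative or saddle point theorem is used. We also give direct proofs of two companion results: the quasinormal multipliers form a compact set under quasi-normality, and the multiplier of least norm is informative. An example shows that compactness does not imply quasi-normality.

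**Key words** Enhanced KKT, quasinormal multipliers, informative multipliers, least-norm multiplier, quasi-normality.

## 1 Introduction

Our subject is the nonlinear program

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{P}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. There is no abstract set constraint. Throughout, $x^*$ is a feasible point at which $f$, $h$ and $g$ are differentiable.

The enhanced optimality conditions go back to Hestenes [5] and were developed by Bertsekas and Ozdaglar [3] and by Ye and Zhang [6]. They supplement the Lagrange equation with a sequence $x^k\to x^*$ that lowers the objective while violating the constraints according to the signs of the multipliers. Andreani, Schuverdt and Secchin [2, Theorem 2] showed that every Karush-Kuhn-Tucker (KKT) point has a multiplier for which such a sequence exists. The enhancement thus selects multipliers without excluding any point. (Numbering and comparisons refer to the December 2022 preprint of [2]. Of the revised version we have consulted only the abstract.)

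We know two earlier routes to this theorem.

- The proof in [2], which builds on [1, Lemma 2.6], first applies a Carathéodory-type lemma to obtain a multiplier supported on linearly independent gradients. It then finds a direction from the Mangasarian-Fromovitz condition for an auxiliary system. The second stage can be shortened to solving a linear system of full rank, but this still requires the first.
- Bertsekas and Ozdaglar [3, Proposition 2.2] take the multiplier of least norm. They construct a sequence of directions through a saddle point argument for a perturbed problem and a passage to the limit [3, Lemma 2.1]. This gives a stronger conclusion and allows certain abstract constraints. Their result is stated for local minimizers, but, as observed in [2], minimality is not used.

Giorgi, Jiménez and Novo [4] obtained a multi-objective version without condition (c) below; see [2, Remark 2].

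The proof given here needs neither the reduction nor the saddle point argument. The sign restrictions on a multiplier are slack on its support. Hence, on its support, the least-norm multiplier is the least-norm solution of a system of linear *equations*, and such a solution lies in the row space of the system. This yields the direction at once, whether or not the gradients are independent.

The choice of the least-norm multiplier comes from [3], moving along a ray comes from [1, 2], and the fact about row spaces is textbook linear algebra. Our contribution is the observation that these three suffice, which we have not found in the literature.

Section 2 fixes the definitions and Section 3 contains the proof. Section 4, on which the proof does not depend, treats compactness and informative multipliers. Section 5 concludes. No result from the references is used in any proof.

**Notation** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $I_g(x^*)=\{j\mid g_j(x^*)=0\}$. We write $c=(h,g)$ for all the constraints and $y=(\lambda,\mu)$ for their multipliers. The columns of $\nabla c(x^*)$ are the gradients $\nabla c_i(x^*)$. The support of $y$ is $S(y)=\{i\mid y_i\ne0\}$. We write $z\preceq y$ if $z_iy_i>0$ for all $i\in S(z)$. For $a_k>0$, the relation $b_k=O(a_k)$ means that $b_k/a_k$ is bounded, and $b_k=o(a_k)$ means that it tends to zero.

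## 2 Enhanced KKT points and their multipliers

Let

$$Y=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+\mid \mu_j=0\ \text{ for } j\notin I_g(x^*)\}.$$

The set of Lagrange multipliers is

$$M(x^*)=\{y\in Y\mid \nabla f(x^*)+\nabla c(x^*)y=0\},$$

and $x^*$ is a *KKT point* if $M(x^*)\neq\emptyset$. This set is closed and convex, so at a KKT point it has a unique element of least norm.

The violation of the $i$-th constraint is $v_i(x)=|c_i(x)|$ for an equality and $v_i(x)=c_i(x)_+$ for an inequality. The following is [2, Definition 1] in this notation.

**Definition 1.** *A vector $y\in\mathbb R^m\times\mathbb R^p_+$ with $\nabla f(x^*)+\nabla c(x^*)y=0$ is a* quasinormal multiplier *if $y=0$, or if there is a sequence $x^k\to x^*$ such that*

(a) *$y_ic_i(x^k)>0$ for all $i\in S(y)$ and all $k$;*

(b) *$f(x^k)<f(x^*)$ for all $k$;*

(c) *$v_i(x^k)=O(w(x^k))$ for all $i\notin S(y)$, where $w(x)=\min_{l\in S(y)}v_l(x)$.*

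*The set of these vectors is $M_Q(x^*)$, and $x^*$ is an* enhanced KKT (E-KKT) point *if $M_Q(x^*)\ne\emptyset$.*

It is enough to verify (a) and (b) for large $k$, since finitely many terms may be discarded.

## 3 Equivalence of the enhanced and classical conditions

**Theorem 1** ([2, Theorem 2])**.** *Let $f$, $h$ and $g$ be differentiable at a feasible point $x^*$ of* (P). *Then $x^*$ is a KKT point if and only if it is an E-KKT point. More precisely, at a KKT point the multiplier of least norm is quasinormal.*

*Proof.* If (a) holds and $\mu_j>0$, then $g_j(x^k)>0$, so $g_j(x^*)=0$ by continuity and feasibility. Thus $M_Q(x^*)\subset M(x^*)$, and every E-KKT point is KKT.

Conversely, let $y$ be the element of least norm in $M(x^*)$. We may assume that $S=S(y)$ is not empty.

*Step 1: the direction.* Let $B$ be the matrix with columns $\nabla c_i(x^*)$, $i\in S$. Take $u\in\ker B$ and extend it by zero outside $S$. For small $|t|$, the vector $y+tu$ has the same signs as $y$, so it belongs to $M(x^*)$. Hence $\|y+tu\|^2$ has a local minimum at $t=0$, which gives $y^\top u=0$. Therefore $(y_i)_{i\in S}\in(\ker B)^\perp=\operatorname{range}B^\top$. That is, some $d\in\mathbb R^n$ satisfies $\nabla c_i(x^*)^\top d=y_i$ for all $i\in S$. In particular,

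$$y_i\,\nabla c_i(x^*)^\top d>0,\qquad i\in S. \tag{1}$$

*Step 2: the ray.* Put $x^k=x^*+d/k$. Since $c_i(x^*)=0$ for $i\in S$,

$$k\,c_i(x^k)\to\nabla c_i(x^*)^\top d\quad(i\in S),$$

$$k\,[f(x^k)-f(x^*)]\to\nabla f(x^*)^\top d=-\sum_{i\in S}y_i\nabla c_i(x^*)^\top d.$$

By (1), conditions (a) and (b) hold for large $k$, and $k\,w(x^k)\to\min_{i\in S}|\nabla c_i(x^*)^\top d|>0$. For every $i$, feasibility of $x^*$ gives $v_i(x^k)\le|c_i(x^k)-c_i(x^*)|=O(1/k)$. This proves (c). □

**Remark 1.** Step 2 shows that any $y\in M(x^*)$ for which (1) has a solution $d$ is quasinormal.

The proof in [2] also shows that a quasinormal multiplier can be chosen to respect the signs of a given multiplier. This is used there for complementarity constraints. The same refinement, together with [2, Corollary 1], follows from the argument above.

**Corollary 1.** *For every $\bar y\in M(x^*)$ there is $y\in M_Q(x^*)$ with $y\preceq\bar y$. If the gradients $\nabla c_i(x^*)$, $i\in S(\bar y)$, are linearly independent, then $\bar y\in M_Q(x^*)$.*

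*Proof.* The set $C=\{y\in M(x^*)\mid y\preceq\bar y\}$ is closed and contains $\bar y$. Let $y$ be its element of least norm. The vectors $y+tu$ of Step 1 remain in $C$ for small $|t|$, so both steps apply to $y$. If the gradients are independent, then $C=\{\bar y\}$. □

## 4 Further properties of the multipliers

### 4.1 Compactness under quasi-normality

Let $V$ be the set of all $y\in\mathbb R^m\times\mathbb R^p_+$ that satisfy (a) along some sequence $x^k\to x^*$. It is a cone containing $0$, and $V\subset Y$ by the first line of the proof of Theorem 1. The constraint qualification of Hestenes [5] can be stated as follows.

**Definition 2.** *The point $x^*$ satisfies* quasi-normality *(QN) if $\nabla c(x^*)y\ne0$ for every nonzero $y\in V$.*

In the next result, boundedness is due to Ye and Zhang [6, Theorem 3], and compactness is stated in [2, Theorem 4]. The last paragraph of the proof is the usual nearest-point proof of Gordan's alternative.

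**Theorem 2.** *If $x^*$ is a KKT point satisfying QN, then $M_Q(x^*)=M(x^*)\cap V$, and this set is nonempty and compact.*

*Proof.* If $y\in V$ and $z\preceq y$, then $z\in V$, with the same sequence. Every vector $z$ satisfies $z\preceq y$ for all $y$ close enough to it, so $V$ is closed. By QN and compactness of the unit sphere, there is $\kappa>0$ such that $\|\nabla c(x^*)y\|\ge\kappa\|y\|$ on $V$. Hence the closed set $M(x^*)\cap V$ is bounded by $\|\nabla f(x^*)\|/\kappa$. It contains $M_Q(x^*)$, which is nonempty by Theorem 1.

Now let $0\ne y\in M(x^*)\cap V$, and let $d$ be the point of least norm in the convex hull of the vectors $y_i\nabla c_i(x^*)$, $i\in S(y)$. Then $d=\nabla c(x^*)z$ for some nonzero $z\preceq y$, so $d\ne0$ by QN. The norm cannot decrease along the segment from $d$ to $y_i\nabla c_i(x^*)$, which gives $y_i\nabla c_i(x^*)^\top d\ge\|d\|^2>0$. By Remark 1, $y\in M_Q(x^*)$. □

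The preprint [2, Theorem 4] further asserts that compactness implies QN and that $M_Q(x^*)$ is always closed. The abstract of the revised version announces only compactness under QN. With Definition 1, both further assertions are false.

**Example 1.** Minimize $-x$ subject to $x\le0$ and $-x^3\le0$, at $x^*=0$. Here $M(0)=\{(1,s)\mid s\ge0\}$. For $s>0$, condition (a) would require both $x^k>0$ and $x^k<0$. So $M_Q(0)=\{(1,0)\}$ is compact. However, QN fails, as $y=(0,1)$ and $x^k=-1/k$ show.

**Example 2.** Minimize $-x^2$ subject to $x^4\le0$ and $x^2\le0$, at $x^*=0$. For every $s>0$ the multiplier $(1,s)$ is quasinormal, with $x^k=1/k$. The limit $(1,0)$ is not, since (c) would require $(x^k)^2=O((x^k)^4)$ with $0\ne x^k\to0$. So $M_Q(0)$ is not closed.

### 4.2 Informative multipliers

Following [3], a multiplier is *informative* if it satisfies Definition 1 with $o(w(x^k))$ in place of $O(w(x^k))$. Theorem 1 remains true for this stricter notion, by [3, Proposition 2.2] and [2, Theorem 5]. Step 1 does not control the constraints outside the support, so a separate argument is needed. The one below follows the plan of [3, Lemma 2.1], with a quadratic penalty on the Lagrange equation replacing the saddle point argument.

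**Theorem 3.** *If $x^*$ is a KKT point, then its multiplier $y^*$ of least norm is informative.*

*Proof.* Assume $y^*\ne0$. For $k\ge1$, let $y^k=(\lambda^k,\mu^k)$ minimize the coercive function

$$\Phi_k(y)=\|y\|^2+k\,\|\nabla f(x^*)+\nabla c(x^*)y\|^2$$

over the closed set $Y$. Since $\Phi_k(y^k)\le\Phi_k(y^*)=\|y^*\|^2$, the sequence $\{y^k\}$ is bounded, and each accumulation point is a multiplier of norm at most $\|y^*\|$. Thus $y^k\to y^*$.

Put $d^k=-k[\nabla f(x^*)+\nabla c(x^*)y^k]$. The $i$-th partial derivative of $\Phi_k$ at $y^k$ is $2[y_i^k-\nabla c_i(x^*)^\top d^k]$. It vanishes for an equality constraint. For an active inequality it is nonnegative, and it vanishes if $y^k_i>0$. Hence

$$\lambda^k=\nabla h(x^*)^\top d^k,\qquad \mu^k_j=\big(\nabla g_j(x^*)^\top d^k\big)_+\quad(j\in I_g(x^*)). \tag{2}$$

Since $\nabla f(x^*)=-d^k/k-\nabla c(x^*)y^k$, it follows that

$$\nabla f(x^*)^\top d^k=-\|d^k\|^2/k-\|y^k\|^2\le-\|y^k\|^2. \tag{3}$$

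Fix $k$ and let $t\downarrow0$. Inactive constraints remain inactive at $x^*+td^k$ for small $t$, so (2) gives

$$\frac{\big(h(x^*+td^k),\,g(x^*+td^k)_+\big)}{t}\to y^k,\qquad \frac{f(x^*+td^k)-f(x^*)}{t}\to\nabla f(x^*)^\top d^k.$$

Choose $t_k>0$ so small that both quotients are within $1/k$ of their limits and $x^k=x^*+t_kd^k$ is within $1/k$ of $x^*$. Using $y^k\to y^*$ and (3), we obtain

$$\frac{\big(h(x^k),\,g(x^k)_+\big)}{t_k}\to y^*,\qquad \limsup_{k\to\infty}\frac{f(x^k)-f(x^*)}{t_k}\le-\|y^*\|^2<0.$$

So (a) and (b) hold for large $k$. Finally, $w(x^k)/t_k\to\min_{i\in S(y^*)}|y^*_i|>0$, while $v_i(x^k)/t_k\to0$ for $i\notin S(y^*)$. □

## 5 Conclusions

For problem (P), the equivalence between KKT and E-KKT points follows from the existence of a least-norm multiplier, the identity $(\ker B)^\perp=\operatorname{range}B^\top$, and differentiation along one ray. The same argument gives the sign-preserving form of the theorem. The stricter, informative form takes one additional penalty argument. Quasi-normality is sufficient for compactness of the set of quasinormal multipliers, but it is not necessary.
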